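# How Much Overlap Weighting Does Robust Sensitivity Analysis Need? Exact Thresholds and Minimax Rates in Stratified Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When unconfoundedness and overlap may both fail and outcomes are unbounded, the average treatment effect cannot be bounded. Cui and Li (2025) recover informative inference by weighting each unit by $e(1-e)$, where $e$ is its unobserved propensity score. This nearly removes units with extreme scores from the target population. We determine how much of their weight can be restored, under the same sensitivity model with finitely many covariate strata. We first give a necessary and sufficient condition for a weight $h(e)$ to yield a bounded identified set. We then consider outcomes with a bounded $p$th moment, $p>2$. For every weight that is smooth on the logit scale and keeps the identified set bounded, the minimax rate for estimating the sharp bounds, and for the excess of an honest confidence bound, is
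$$\sup_{0<e<1}\frac{h(e)}{\bar e^{1/p}\sqrt{1+n\bar e}},\qquad \bar e=\min(e,1-e),$$
with no logarithmic gap. With four moments, the number Cui and Li require, uniform root-$n$ inference for the weight $\{e(1-e)\}^\gamma$ is therefore possible if and only if $\gamma\ge3/4$.

**Keywords:** unmeasured confounding; overlap weights; beta weights; partial identification; minimax lower bound

## 1. Introduction

Causal conclusions from observational data usually rest on unconfoundedness and overlap (Rosenbaum and Rubin 1983). A strong unmeasured confounder can defeat both, because it can make treatment certain for some units. Their counterfactual outcomes are then unrestricted, and an informative analysis must discount them.

One line of work relaxes unconfoundedness. The marginal sensitivity model of Tan (2006) bounds the effect of a confounder on the odds of treatment. Zhao et al. (2019) gave confidence intervals under this model, and Dorn and Guo (2023) gave sharp bounds. Jin et al. (2022) and Zhang and Zhao (2022) replaced the uniform bound by divergence or moment bounds. Bonvini and Kennedy (2022) allowed a fraction of arbitrarily confounded units when outcomes are bounded.

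A second line keeps unconfoundedness and relaxes overlap. Khan and Tamer (2010), Ma and Wang (2020) and Dorn (2025) studied how the tails of the observable propensity score affect inference. Susmann et al. (2025) bounded the average effect without overlap for bounded outcomes. Crump et al. (2009) and Li et al. (2018) changed the target population, the latter with the overlap weight $e(1-e)$. The beta weights $\{e(1-e)\}^\gamma$ (Matsouaka and Zhou 2024) connect this target, $\gamma=1$, to the average effect, $\gamma=0$. Orihara et al. (2026) studied the range $\gamma<1$ under unconfoundedness.

Cui and Li (2025) allow both violations together with unbounded outcomes. They show that, if the confounder were observed, a weighted effect would be identified exactly when the weight vanishes at scores zero and one. With the confounder hidden, they construct confidence bounds for $\gamma=1$ under a fourth-moment condition. The range $0<\gamma<1$ is left open.

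In this paper, we settle that range for studies with finitely many covariate strata. Suppose the outcome has a bounded $p$th moment, $p>2$. There are three thresholds.

- The identified set is bounded at every observed law if and only if $\gamma\ge1/p$.
- For $1/p\le\gamma<2/p$, no honest confidence bound has root-$n$ excess at any law whose moment lies strictly below the assumed bound. For $\gamma\ge2/p$, root-$n$ excess is attainable at certain laws with binary outcomes.
- Root-$n$ excess is attainable uniformly if and only if $\gamma\ge1/2+1/p$.

The first and third statements are special cases of results for general weights.

Our lower bounds use the hidden contamination and two-point arguments of Bahadur and Savage (1956) and Low (1997). Here the contaminating units must also receive extreme scores that remain consistent with both arms and with the sensitivity model. The matching upper bound is attained by evaluating the sharp bound at the empirical distribution. Its proof is the main technical contribution, and it needs no outcome density, unique optimizer or formula for the sharp bound.

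## 2. Framework and notation

### 2.1. Observed laws and completions

We observe $n$ independent copies of $(X,Z,Y)\sim P$, with stratum $X\in\{1,\dots,K\}$, treatment $Z\in\{0,1\}$ and real outcome $Y$. Write $P=(\pi,F)$, where $\pi_{xz}=\Pr(X=x,Z=z)$ and $F_{xz}$ is the law of $Y$ in cell $(x,z)$. We assume $\pi_{xz}\ge\kappa$ for a fixed $0<\kappa\le1/(2K)$. The observable propensity score is $e(x)=\Pr(Z=1\mid X=x)$.

A *completion* of $P$ is a law $Q$ of $(X,U,Z,Y(1),Y(0))$ under which $Z$ is independent of $(Y(1),Y(0))$ given $(X,U)$, and $(X,Z,Y(Z))\sim P$. Its true propensity score $e_\star=\Pr(Z=1\mid X,U)$ may equal zero or one.

For $2<p<\infty$ and $M>0$, let $\mathcal P$ be the class of observed laws with $\pi_{xz}\ge\kappa$ and $\mathbb E|Y|^p\le M^p$. Call $P\in\mathcal P$ *interior* if $\mathbb E|Y|^p<M^p$. The moment bound concerns only the observed outcome.

### 2.2. Sensitivity model and weighted effects

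Fix $1\le\Lambda<\infty$ and $0<\delta<1$. Call a unit *regular* if
$$\Lambda^{-1}\le\frac{e_\star/(1-e_\star)}{e(X)/\{1-e(X)\}}\le\Lambda,$$
and *exceptional* otherwise. We use the model of Cui and Li (2025) with the same parameters in both arms.

**Assumption 1 (Robust marginal sensitivity model).** $\Pr(\text{exceptional}\mid Z=z)\le\delta$ for $z=0,1$.

A completion satisfying Assumption 1 is *admissible*. A *weight* is a continuous function $h:[0,1]\to[0,1]$ that is positive on $(0,1)$ and has $h(0)=h(1)=0$. The weighted effect is
$$\tau_h(Q)=\frac{\mathbb E[h(e_\star)\{Y(1)-Y(0)\}]}{\mathbb E\,h(e_\star)},$$
defined when $h(e_\star)Y(1)$ and $h(e_\star)Y(0)$ are integrable.

The *identified set* consists of these values over the admissible completions of $P$. Its supremum is the sharp upper bound $\bar\tau(P)$. Results for the lower bound follow by changing the sign of $Y$. We write $\bar e=\min(e,1-e)$ and $h_\gamma(e)=\{e(1-e)\}^\gamma$.

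## 3. Bounded identified sets in the potential absence of overlap

Once $U$ is hidden, the speed at which $h$ vanishes matters. Put $h^{(1)}(e)=h(e)$ and $h^{(0)}(e)=h(1-e)$, and define
$$\Psi_z(y)=\sup_{0<e<1}\frac{\{y\,h^{(z)}(e)-1\}_+}{e},\qquad y\ge0.$$

**Theorem 1.** Let $h$ be a weight and suppose $\mathbb E|Y|<\infty$. The identified set is bounded if and only if $\mathbb E\,\Psi_Z(|Y|/\lambda)<\infty$ for some $\lambda>0$.

The criterion does not depend on $\Lambda$ or $\delta$. It is an Orlicz condition, of the kind that governs the finiteness of convex risk measures (Cheridito and Li 2009).

**Corollary 1.** Let $h$ be a weight.

(i) The identified set is bounded for every $P\in\mathcal P$ if and only if $h(e)=O(\bar e^{1/p})$ as $\bar e\to0$.

(ii) If every $F_{xz}$ is a nondegenerate normal law, the identified set is bounded if and only if $h(e)=O[\{\log(1/\bar e)\}^{-1/2}]$.

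Covariate balance does not deliver these finite bounds. Consider the direct extension of the program of Cui and Li (2025, Section 4.2) to $h_\gamma$. It chooses a score $e_i$ for each unit, weights treated units by $h_\gamma(e_i)/e_i$ and controls by $h_\gamma(e_i)/(1-e_i)$, and maximizes the difference of weighted mean outcomes. At least a fraction $1-\delta$ of each arm must be regular relative to a fitted score, and the weighted means of a chosen function $g(X)$ must agree between arms.

**Proposition 1.** Let $0<\gamma<1$. Suppose every cell is nonempty and each arm has at least $K/\delta$ units. For every $g$, the supremum of this program is at least
$$\max_x\Big\{\max_{i:X_i=x,Z_i=1}Y_i-\min_{i:X_i=x,Z_i=0}Y_i\Big\}.$$

Thus the program diverges for normal outcomes, although the identified set is bounded. The restriction it omits is that the inverse probability of the received treatment has mean at most two. This is the form taken, without overlap, by the normalization emphasized by Dorn and Guo (2023).

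## 4. Minimax rates for the sensitivity bounds

### 4.1. Formulation and regularity conditions

Fix $\alpha\in(0,1)$. An upper confidence bound $B_n$ is *honest* if $\Pr\{B_n\ge\tau_h(Q)\}\ge1-\alpha$ for every admissible completion $Q$ of every $P\in\mathcal P$. By continuity of probability, this is equivalent to $\Pr_P\{B_n\ge\bar\tau(P)\}\ge1-\alpha$ for every $P\in\mathcal P$. The *excess* of $B_n$ at $P$ is $\mathbb E_P\{B_n-\bar\tau(P)\}_+$.

**Condition 1.** The weight $h$ satisfies the following.

(i) $h(e)\le A\bar e^{1/p}$ for some constant $A$.

(ii) The function $\ell(t)=\log h\{\operatorname{logit}^{-1}(t)\}$ has bounded, continuous first and second derivatives on $\mathbb R$.

Part (i) is necessary for bounded identified sets by Corollary 1. Part (ii) holds for all beta weights and for the entropy weight $-e\log e-(1-e)\log(1-e)$. Define
$$r_n=\sup_{0<e<1}\frac{h(e)}{\bar e^{1/p}\sqrt{1+n\bar e}}.$$
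Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(h,K,\kappa,p,M,\Lambda,\delta,\alpha)$. Taking $e=1/2$ shows that $r_n\ge cn^{-1/2}$.

### 4.2. Lower bound

**Theorem 2.** Under Condition 1(i), every honest $B_n$ and every estimator $\tilde\tau_n$ satisfy, for all $n$,
$$\sup_{P\in\mathcal P}\mathbb E_P\{B_n-\bar\tau(P)\}_+\ge cr_n,\qquad \sup_{P\in\mathcal P}\mathbb E_P|\tilde\tau_n-\bar\tau(P)|\ge cr_n.$$
Both conclusions remain true if $\pi$ is fixed and known.

### 4.3. A matching upper bound

Let $\hat P=(\hat\pi,\hat F)$ be the empirical law. Set $\hat\tau_n=\bar\tau(\hat P)$ if every $\hat\pi_{xz}\ge\kappa/2$, and $\hat\tau_n=0$ otherwise.

By Lemma A1, $\bar\tau(\hat P)$ is the value of a linear-fractional program over measures. The program distributes the mass of each observation over scores in $[0,1]$, subject to Assumption 1 and $\Pr(Z=1\mid X,e_\star)=e_\star$. It involves no trimming and uses neither $p$ nor $M$.

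**Theorem 3.** Under Condition 1, for all $n$,
$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau_n-\bar\tau(P)|\le Cr_n.$$
Consequently, $\hat\tau_n+Cr_n/\alpha$ is honest and has excess at most $C(1+1/\alpha)r_n$ throughout $\mathcal P$.

The proof has two parts. After clearing the denominator, the program's value is concave in $F$. Jensen's inequality then makes its bias one-sided, as is familiar in stochastic programming (Mak et al. 1999), so it suffices to control underestimation. We do this by converting any population completion into a completion of the sample with nearly the same value. The conversion adjusts the extreme scores on an adaptive partition, which avoids a logarithmic loss at the critical weight.

**Corollary 2.** Under Condition 1, the minimax excess of honest bounds tends to zero if and only if $h(e)=o(\bar e^{1/p})$. It is $O(n^{-1/2})$ if and only if $h(e)=O(\bar e^{1/2+1/p})$. For $h_\gamma$ with $\gamma\ge1/p$, it is of exact order
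$$n^{-\min(1/2,\ \gamma-1/p)}.$$

## 5. Confidence bounds at a fixed distribution

Theorem 2 uses laws that change with $n$. The obstruction is also present at fixed laws, including those with normal or bounded outcomes. In this section, constants may also depend on $P_0$.

**Theorem 4.** Let $h=h_\gamma$ with $1/p\le\gamma<1$, and let $P_0\in\mathcal P$ be interior.

(i) For all large $n$, every honest bound has excess at least $cn^{-\{1-1/(p\gamma)\}}$ at $P_0$.

(ii) Suppose that under $P_0$ the treated outcomes are bounded above and the control outcomes are not. For all large $n$, every honest bound has excess at least $cn^{-(\gamma-1/p)}$ at $P_0$.

(iii) Suppose that under $P_0$ we have $Y\in\{0,1\}$, both values occur in every cell, and $\bar\tau(P_0)<0$. There is a bound, honest over all of $\mathcal P$, whose excess at $P_0$ is at most $Cn^{-\min\{1/2,\ 1-1/(p\gamma)\}}$.

Part (ii) shows that for $\gamma\le1/2+1/p$ a single law already forces the minimax rate. Part (iii) shows that the exponent in (i) is exact for $\gamma\le2/p$. Its bound is tailored to $P_0$, like Hodges' estimator, and serves only to show this. Its assumptions hold when $M\ge1$ and the success probabilities are small among the treated and close to one among controls, by Lemma A3(i).

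The guarantee of Cui and Li is asymptotic at each fixed completion. Weakening honesty in this way does not lower the root-$n$ threshold.

**Corollary 3.** Let $h=h_\gamma$ with $1/p<\gamma<1$, and let $a>\gamma-1/p$. No sequence $B_n$ satisfies both
$$\liminf_{n\to\infty}\Pr\{B_n\ge\tau_h(Q)\}\ge1-\alpha\qquad\text{and}\qquad\{B_n-\bar\tau(P)\}_+=O_P(n^{-a})$$
for every $P\in\mathcal P$ and every admissible completion $Q$ of $P$.

## 6. Illustration

Take $p=4$, matching the moment used by Cui and Li, and $M\ge1$. The results give the following classification.

| Exponent | Identified set | Minimax excess | Honest root-$n$ excess |
|---|---|---|---|
| $0<\gamma<1/4$ | unbounded at some laws | not applicable | not applicable |
| $\gamma=1/4$ | bounded | does not vanish | at no interior law |
| $1/4<\gamma<1/2$ | bounded | $n^{-(\gamma-1/4)}$ | at no interior law |
| $1/2\le\gamma<3/4$ | bounded | $n^{-(\gamma-1/4)}$ | at some laws, not at others |
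| $\gamma\ge3/4$ | bounded | $n^{-1/2}$ | uniformly |

Compare a unit with true score $0.001$ to one with score $0.5$. Its relative weight is about $0.004$ under overlap weighting. Among beta weights, uniform root-$n$ inference allows this to rise to about $0.016$, and bounded identified sets allow it to rise to about $0.25$.

## 7. Extensions and discussion

First, consider richer covariates. Adding covariates independent of $(X,Z,Y)$ changes neither the sharp bound nor the information in the sample. The lower bounds therefore apply to any larger model that contains these laws.

Conversely, suppose Assumption 1 holds for a general $X$. Let $\tilde X$ be a given finite stratification within whose strata $\operatorname{logit}e(X)$ varies by at most $\xi$. Treating $(X,U)$ as the hidden confounder leaves $e_\star$ and $\tau_h$ unchanged. Since $\Pr(Z=1\mid\tilde X)$ averages $e(X)$, Assumption 1 holds for $\tilde X$ with parameters $(\Lambda\exp\xi,\delta)$. If the stratified law lies in $\mathcal P$, Theorem 3 gives a valid bound, which need not be sharp for the original $X$.

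Second, the constant in Theorem 3 is not explicit and depends on $M$. Replacing $C/\alpha$ by any sequence tending to infinity gives coverage tending to one uniformly, with a correspondingly larger excess. We have not shown that a bootstrap can calibrate this constant. The upper bound also does not cover nonsmooth weights, such as the matching weight $\bar e$.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bonvini, M. and Kennedy, E. H. (2022). Sensitivity analysis via the proportion of unmeasured confounding. *J. Amer. Statist. Assoc.* 117.

Cheridito, P. and Li, T. (2009). Risk measures on Orlicz hearts. *Math. Finance* 19.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.

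Cui, H. and Li, X. (2025). Robust sensitivity analysis via augmented percentile bootstrap under simultaneous violations of unconfoundedness and overlap. arXiv:2509.13169.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Amer. Statist. Assoc.* 118.

Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113.

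Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115.

Mak, W.-K., Morton, D. P. and Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24.

Matsouaka, R. A. and Zhou, Y. (2024). Causal inference in the absence of positivity: the role of overlap weights. *Biom. J.* 66.

Orihara, S., Komukai, S. and Li, F. (2026). Estimating the average treatment effect under limited overlap via polynomial approximation and extrapolation. arXiv:2608.09329.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

Susmann, H. P., McClean, A. and Díaz, I. (2025). Non-overlap average treatment effect bounds. arXiv:2509.20206.

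Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101.

Zhang, Y. and Zhao, Q. (2022). An average-case sensitivity analysis for unmeasured confounding. arXiv:2211.04697.

Zhao, Q., Small, D. S. and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *J. R. Stat. Soc. B* 81.

# Supplementary Material

## A1. Calibrated laws and three operations

Write $e_1=e_\star$, $e_0=1-e_\star$, $T=1/e_Z$ and $w=h(e_\star)T$. In every completion, $e_Z>0$ almost surely and
$$\mathbb ET=\Pr(e_\star>0)+\Pr(e_\star<1)\le2.\tag{A1}$$
For real $\tau$, define the *value* of $Q$ by
$$V_\tau(Q)=\mathbb E[h(e_\star)\{Y(1)-Y(0)-\tau\}]=\mathbb E\{w(2Z-1)Y\}-\tau\,\mathbb E\,h(e_\star).$$
Let $G_\tau(P)$ be its supremum over admissible completions of $P$.

If all $\pi_{xz}\ge\kappa/2$, regular units have $\min(e_1,e_0)\ge\kappa/(4\Lambda)$. Hence $d\le\mathbb E\,h(e_\star)\le1$ for all admissible $Q$, with a constant $d>0$. It follows that $G_\tau(P)$ has the sign of $\bar\tau(P)-\tau$, and
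$$d\,|\bar\tau(P)-\tau|\le|G_\tau(P)|\le|\bar\tau(P)-\tau|.\tag{A2}$$

Put $p'=p/(p-1)$. Under Condition 1(i), $w\le AT^{1/p'}$. Thus every completion, admissible or not, satisfies
$$\|w\|_{p'}\le2A,\qquad|V_\tau(Q)|\le2A\|Y\|_p+|\tau|.\tag{A3}$$
Let $\mathcal P^+\supset\mathcal P$ consist of the laws with $\pi_{xz}\ge\kappa/2$ and $\int|y|^p\,dF_{xz}\le1+M^p/\kappa$. Under Condition 1(i), $\bar\tau$ is bounded on $\mathcal P^+$. Whenever that condition is assumed, $\tau$ ranges over this bounded set of values.

Call a law of $(X,Z,Y,e_\star)$ *calibrated* if $\Pr(Z=1\mid X,e_\star)=e_\star$.

**Lemma A1.** Every completion induces a calibrated law, and every calibrated law is induced by a completion.

*Proof.* The first claim is the tower property. For the second, take $U=e_\star$. Given $(X,U)$, draw $Z$ from the Bernoulli$(U)$ law. Independently draw each $Y(z)$ from the law of $Y$ given $(X,e_\star,Z=z)$, using a constant when $e_z=0$. ∎

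Admissibility and value depend only on the calibrated law, so we use the two descriptions interchangeably. Mixtures of calibrated laws are calibrated, and the value is linear under mixing.

A *portion* is a sub-measure. A unit is *idle* if $e_\star=Z$. Idle units are exceptional and contribute nothing to the value. Changing their outcomes affects neither calibration, admissibility nor value.

Let $Q^{\rm u}$ and $Q^{\rm i}$ extend $P$ by $e_\star=e(X)$ and $e_\star=Z$, respectively. The mixture $Q^\delta=(1-\delta)Q^{\rm u}+\delta Q^{\rm i}$ is admissible. Finally, define
$$H(a,b)=(a+b)\,h\{a/(a+b)\}.$$

**Lemma A2.** Let $Q$ be a completion of $P$.

(i) *Idling.* Let $\mathcal A$ be an event determined by $(X,U,Y(1),Y(0))$. Replacing $e_\star$ by $Z$ on $\mathcal A$ preserves calibration and subtracts $\mathbb E[h(e_\star)\{Y(1)-Y(0)-\tau\}1_{\mathcal A}]$ from the value.

(ii) *Pairing.* In one stratum, take idle treated and control portions with masses $a,b>0$ and mean outcomes $y_1,y_0$. Giving both the score $a/(a+b)$ preserves calibration and admissibility, and adds $H(a,b)(y_1-y_0-\tau)$ to the value.

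(iii) *Releasing.* Assume Condition 1(i), and suppose the exceptional fractions of $Q$ are at most $\delta+\eta$, with $\eta\ge0$. Let $\theta\ge0$ satisfy $t=(\eta+\theta)/\delta\le1$. Then
$$Q'=(1-t)Q+(t-\theta)Q^{\rm u}+\theta Q^{\rm i}$$
is admissible, and $V_\tau(Q')\ge V_\tau(Q)-C(\eta+\theta)(\|Y\|_p+|\tau|)$. Moreover, without any upper bound on $\eta$,
$$G_\tau(P)\ge V_\tau(Q)-C\eta(\|Y\|_p+|\tau|).\tag{A4}$$

*Proof.* For (i), unconfoundedness gives $\Pr(Z=1\mid X,e_\star,\mathcal A^c)=e_\star$, and idle portions are calibrated. Part (ii) follows by substitution, noting that the paired units were already exceptional.

In (iii), the exceptional fractions of $Q'$ are at most $(1-t)(\delta+\eta)+\theta\le\delta$, and (A3) bounds the change in value. Taking $\theta=0$ proves (A4) for $\eta\le\delta$. For $\eta>\delta$, it follows directly from (A3). ∎

We refer to the operation in (iii) as *releasing $\theta P$*, since $Q'$ contains an idle copy of $\theta P$.

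## A2. Proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1.** By the definition of $\Psi_z$,
$$w|Y|\le\lambda\{\Psi_Z(|Y|/\lambda)+T\}.$$
Together with (A1) and $\mathbb E\,h(e_\star)\ge d$, this proves sufficiency.

For necessity, split $\mathbb E\,\Psi_Z(|Y|/\lambda)$ by cell and by the sign of $Y$. There are finitely many terms, each nonincreasing in $\lambda$. If the sum is infinite for all $\lambda$, so is one term. By symmetry, suppose this term comes from the positive outcomes in cell $(x,1)$.

Fix $\lambda$. The function $\Psi_1$ is finite because $h$ is continuous and $h(0)=0$. On $S=\{y>0:\Psi_1(y/\lambda)>0\}$, let $s(y)$ be the first number in a fixed enumeration of $\mathbb Q\cap(0,1)$ for which
$$\frac{y\,h\{s(y)\}-\lambda}{s(y)}\ge\frac\lambda2\Psi_1(y/\lambda).$$
By monotone convergence, there is a bounded set $S'\subset S$ on which $s$ takes finitely many values and $\int_{S'}\Psi_1(y/\lambda)\,dF_{x1}\ge2$. Put $I=\int_{S'}s^{-1}\,dF_{x1}$.

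In $Q^\delta$, take the idle treated portion $\delta\kappa(1+I)^{-1}F_{x1}|_{S'}$. Pair each level set of $s$ with a multiple of $F_{x0}$, chosen so that its score is $s$. This needs control mass at most $\delta\kappa I/(1+I)$, which is available. The paired treated units contribute
$$\frac{\delta\kappa}{1+I}\int_{S'}\frac{y\,h(s)}{s}\,dF_{x1}\ge\delta\kappa\lambda$$
to the numerator of $\tau_h$. The paired controls contribute at least $-|\int y\,dF_{x0}|$, and the contribution of $(1-\delta)Q^{\rm u}$ is finite and free of $\lambda$. The denominator is at most one. Letting $\lambda\to\infty$ gives $\bar\tau(P)=\infty$. ∎

**Proof of Corollary 1.** (i) If $h(e)\le A\bar e^{1/p}$, only $e>(Ay)^{-p}$ contributes to $\Psi_z(y)$. Hence $\Psi_z(y)\le(Ay)^p$.

Otherwise, by symmetry, there are $s_j\to0$ with $s_j\le2^{-j}j^{-p}h(s_j)^p$. In one treated cell, put probability $cs_j$ at $y_j=2j/h(s_j)$, and let all other outcomes be zero. For small $c$, this law lies in $\mathcal P$. Since $\Psi_1(y_j/\lambda)\ge1/s_j$ for $j\ge\lambda$, the criterion fails.

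(ii) If $h(e)\le A\{\log(1/\bar e)\}^{-1/2}$, then $\Psi_z(y)\le y\exp(A^2y^2)$, so the criterion holds for large $\lambda$.

Conversely, $\Psi_z(|y|/\lambda)\ge1/e$ whenever $|y|\ge2\lambda/h^{(z)}(e)$. The criterion therefore implies
$$\Pr\{Z=z,\ |Y|\ge2\lambda/h^{(z)}(e)\}=O(e).$$
The lower bound on normal tails gives $h^{(z)}(e)^2\log(1/e)=O(1)$. ∎

**Proof of Proposition 1.** In each stratum, free the scores of the treated unit with the largest outcome and the control with the smallest. Keep all other scores at their fitted values. Since $0<\gamma<1$, a freed unit can receive any positive weight.

Choose these weights so that the two arms have equal total weight within each stratum. This balances every $g$. Now let the common total in the maximizing stratum tend to infinity. ∎

## A3. Proof of Theorem 2

Put $\beta=(1-\alpha)/2$. We use the following two-point fact. Suppose $P,P'\in\mathcal P$ satisfy
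$$\bar\tau(P')\ge\bar\tau(P)+\Delta,\qquad\mathrm{TV}(P^n,P'^n)\le\beta.\tag{A5}$$
Then every honest bound has $\Pr_P\{B_n\ge\bar\tau(P)+\Delta\}\ge\beta$, so its excess at $P$ is at least $\beta\Delta$. Also, the absolute-error risks of any estimator at $P$ and $P'$ sum to at least $(1-\beta)\Delta$.

Fix $\pi$ and $e\in(0,1)$. Replacing $(Z,Y,h(\cdot))$ by $(1-Z,-Y,h(1-\cdot))$ preserves $\tau_h$, so we may assume $e\le1/2$. Put $\varepsilon=\delta\kappa e$ and $y=M\varepsilon^{-1/p}$.

For $0\le a\le\varepsilon$, let $P_{[a]}$ have cell probabilities $\pi$, mass $a$ at $(X,Z,Y)=(1,1,y)$, and outcome zero elsewhere. These laws lie in $\mathcal P$, and $\bar\tau(P_{[0]})=0$.

Start from $Q^\delta$ for $P_{[0]}$. In stratum 1, change the outcomes of idle treated mass $\delta\kappa e$ to $y$, and pair it with idle control mass $\delta\kappa(1-e)$. This shows that
$$\bar\tau(P_{[\varepsilon]})\ge\delta\kappa h(e)y\ge c\,h(e)e^{-1/p}.$$

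Since $\varepsilon\le\pi_{11}/2$, the squared $L^2$ distance between the root densities of $P_{[a]}$ and $P_{[b]}$ is at most $2(\sqrt a-\sqrt b)^2$. Hence
$$\mathrm{TV}(P_{[a]}^n,P_{[b]}^n)\le\sqrt{2n}\,|\sqrt a-\sqrt b|.$$
Take $J=\lceil\sqrt{2n\varepsilon}/\beta\rceil\le C\sqrt{1+ne}$ and $a_j=\varepsilon(j/J)^2$ for $0\le j\le J$. Some consecutive pair of laws satisfies (A5) with $\Delta\ge c\,h(e)e^{-1/p}/J$. Taking the supremum over $e$ proves the theorem. ∎

## A4. Proofs of Theorem 3 and Corollary 2

The proof uses three lemmas. Under Condition 1(ii), the ratio
$$\frac{H\{e\rho_1,(1-e)\rho_0\}}{h(e)}=\{e\rho_1+(1-e)\rho_0\}\exp\big[\ell\{\operatorname{logit}e+\log(\rho_1/\rho_0)\}-\ell(\operatorname{logit}e)\big]\tag{A6}$$
and its first two derivatives in $(\rho_1,\rho_0)$ are bounded on compact subsets of $(0,\infty)^2$, uniformly in $e\in(0,1)$. Define $q$ by $1/p+1/q=1/2$, and write $W_s$ for the Wasserstein distance of order $s$.

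**Lemma A3.** Assume Condition 1.

(i) For fixed $\pi$, the map $F\mapsto G_\tau(\pi,F)$ is concave on laws with finite $p$th moments, and
$$|G_\tau(\pi,F)-G_\tau(\pi,F')|\le2A\max_{x,z}W_p(F_{xz},F'_{xz}).$$

(ii) On $\mathcal P^+$, we have $|G_\tau(\pi,F)-G_\tau(\pi',F)|\le C\|\pi-\pi'\|_1$.

*Proof.* (i) A mixture of admissible calibrated laws with the same $\pi$ is admissible, which gives concavity. For the inequality, keep $(X,Z,e_\star)$ and transport $Y$ optimally within each cell. Then apply Hölder's inequality and (A3).

(ii) Reweight an admissible completion of $(\pi,F)$ by $\rho_{XZ}=\pi'_{XZ}/\pi_{XZ}$. The result is a completion of $(\pi',F)$. In stratum $x$, the true and observable odds are both multiplied by $\rho_{x1}/\rho_{x0}$, so regular units remain regular. The exceptional fractions are therefore at most $\delta+C\|\pi-\pi'\|_1$. The new value is
$$\mathbb E[H(e_1\rho_{X1},e_0\rho_{X0})\{Y(1)-Y(0)-\tau\}].$$
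By (A6) and $\mathbb E(w|Y|)\le C$, it differs from the old value by at most $C\|\pi-\pi'\|_1$. Apply (A4), and then exchange $\pi$ and $\pi'$. ∎

**Lemma A4.** Let $1/n\le t\le1/2$. Let $f$ and $g$ be nonincreasing on $[1/n,t]$, with $|f(u)|\le u^{-1/q}$ and $|g(u)|\le u^{-1/p}$. There are $u_1\in[1/n,\min(t,8/n)]$ and a finite partition of $(u_1,t]$ into intervals $I_k$, of lengths $m_k$, such that
$$\sum_k\frac1{nm_k}\le C,\qquad\sum_km_k\operatorname{osc}_{I_k}(f)\operatorname{osc}_{I_k}(g)\le Cn^{-1/2}.$$
Here $\operatorname{osc}$ denotes the supremum minus the infimum.

*Proof.* Put $J=\lfloor(nt)^{1/3}\rfloor$ and $u_j=t(j/J)^3$. Then $j^3/n\le u_j\le8j^3/n$ and $3j^2/n\le u_{j+1}-u_j\le56j^2/n$. For $1\le j<J$, define
$$a_j=u_j^{1/q}\{f(u_j)-f(u_{j+1})\},\qquad b_j=u_j^{1/p}\{g(u_j)-g(u_{j+1})\}.$$
On a block $2^i\le j<2^{i+1}$, the $u_j$ vary by a factor of at most eight. By telescoping, each of $\sum a_j$ and $\sum b_j$ over the block is at most six. Thus, for every $\nu>0$, the sum $\sum_jj^{-\nu}(a_j+b_j)$ is bounded by a constant depending only on $\nu$.

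Split $(u_j,u_{j+1}]$ into $L_j=\max(1,\lceil j^{3/4}a_j\rceil)$ equal intervals. The first sum in the lemma is at most
$$\sum_j\frac{L_j^2}{3j^2}\le C\sum_j(j^{-2}+j^{-1/2}a_j)\le C.$$
The second is at most
$$\sum_j\frac{56j^2}{nL_j}\,a_jb_ju_j^{-1/2}\le56n^{-1/2}\sum_jj^{-1/4}b_j\le Cn^{-1/2}.\qquad∎$$

**Lemma A5.** Assume Condition 1. Let $(\pi,F)\in\mathcal P^+$, with each $n_{xz}=n\pi_{xz}$ an integer. Let $\hat F_{xz}$ be the empirical law of $n_{xz}$ draws from $F_{xz}$, all draws being independent. Every admissible completion $Q$ of $(\pi,F)$ satisfies
$$\mathbb E\{V_\tau(Q)-G_\tau(\pi,\hat F)\}_+\le Cr_n.$$

*Proof.* **Step 1: rank the units by weight.** Breaking ties at random, construct a rank $R$ that is uniform on $(0,1)$ within each cell and satisfies $w=w_{XZ}(R)$ for nonincreasing functions $w_{xz}$. Let $y_{xz}$ be the nonincreasing function that carries the uniform law to the law of the signed outcome $(2z-1)Y$ in cell $(x,z)$.

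Apply the construction of Lemma A1 with $R$ in place of $Y$. This gives potential ranks $R_1,R_0$, where we set $R_z=3/4$ if $e_z=0$. Call $\omega=(X,e_\star,R_1,R_0)$ a *type*, and write $\mathbb E_\omega$ for expectation over types. Then
$$h(e_\star)=e_zw_{Xz}(R_z),\qquad\mathbb E_\omega[e_z1\{X=x\}\varphi(R_z)]=\pi_{xz}\int_0^1\varphi(u)\,du\tag{A7}$$
for integrable $\varphi$. By the Hardy–Littlewood rearrangement inequality,
$$V_\tau(Q)\le V^*:=\mathbb E_\omega[h(e_\star)\{y_{X1}(R_1)+y_{X0}(R_0)-\tau\}].$$
Hölder's inequality and (A3) give $|V^*|\le C$.

Put $w_*=4\Lambda/\kappa$ and $t_{xz}=\Pr(w>w_*\mid X=x,Z=z)$. Since $\int w_{xz}\le2/\kappa$, we have $t_{xz}\le1/2$. Call a type *$z$-heavy* if $R_z\le t_{Xz}$. Such a type has $e_z<1/w_*<1/2$. Hence no regular type is heavy, and no type is heavy for both arms.

**Step 2: partition the heavy ranks.** By the definition of $r_n$,
$$w\le r_n(T^{1/p'}+\sqrt n\,T^{1/q}).$$
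The same inequality holds between the nonincreasing rearrangements $w_{xz}$ and $T_{xz}$ within a cell. By (A1), $\int T_{xz}\le C$, so $T_{xz}(u)\le C/u$. Since $1/p'=1/2+1/q$, we obtain $w_{xz}(u)\le Cr_n\sqrt n\,T_{xz}(u)^{1/q}$ for $u\ge1/n$. Therefore
$$w_{xz}(u)\le Cr_n\sqrt n\,u^{-1/q}\ \ (u\ge1/n),\qquad\|w_{xz}1_{\{u\ge1/n\}}\|_q\le Cr_n\sqrt n,\qquad\|w_{xz}1_{\{u\le8/n\}}\|_{p'}\le Cr_n.\tag{A8}$$
The last bound uses Hölder's inequality on the term $\sqrt n\,T_{xz}^{1/q}$. Monotonicity and the moment bound also give $|y_{xz}(u)|\le Cu^{-1/p}$ for $u\le1/2$.

In each cell, apply Lemma A4 with $t=t_{xz}$, $f=w_{xz}/(Cr_n\sqrt n)$ and $g=y_{xz}/C$. If $t_{xz}<1/n$, take $u_1=t_{xz}$ and no intervals. Index the intervals from all cells together by $k\ge1$.

For an interval $I_k$ from cell $(x,z)$, let $\mathcal A_k=\{X=x,\ R_z\in I_k\}$, and let $\bar w_k,\bar y_k$ be the averages of $w_{xz},y_{xz}$ over $I_k$. Let $\mathcal A_0$ consist of the remaining heavy types. These sets are disjoint. Below, in a term indexed by $k$, the pair $(x,z)$ is the cell of $I_k$.

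On $\mathcal A_k$, $k\ge1$, put
$$v(\omega)=\bar y_k+y_{x,1-z}(R_{1-z})-\tau,\qquad s_k=\mathbb E_\omega\{h(e_\star)|v|1_{\mathcal A_k}\}.$$
Because $e_z\le e_{1-z}$ on $\mathcal A_k$, (A7) and Jensen's inequality give $\sum_k\mathbb E_\omega(e_z|v|^p1_{\mathcal A_k})\le C$. The Cauchy–Schwarz inequality, followed by Hölder's inequality and (A8), now yields
$$\sum_k\frac{s_k^2}{m_k}\le\sum_k\mathbb E_\omega\{e_zw_{xz}(R_z)^2v^21_{\mathcal A_k}\}\le Cnr_n^2.\tag{A9}$$

**Step 3: build a completion of the sample.** Generate the signed outcomes in cell $(x,z)$ as $y_{xz}(\xi_i)$, with independent uniform variables $\xi_i$. Let $\rho_k$ be the fraction of the cell's $\xi_i$ in $I_k$, divided by $m_k$. Define $\rho'_{xz}$ in the same way for the interval $(t_{xz},1)$. Put
$$\eta=\max_{x,z}(1-\rho'_{xz})_+,\qquad\tilde\rho_k=\rho_k1\{|\rho_k-1|\le1/2\}.$$
Then $\mathbb E\eta^2\le C/n$.

Give each type treated and control masses $(a_1,a_0)$, relative to the law of $\omega$, as follows.

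- If the type is not heavy, take $(a_1,a_0)=(e_1,e_0)$.
- If it is $z$-heavy and lies in $\mathcal A_k$ with $k\ge1$, take $a_z=\tilde\rho_ke_z$ and $a_{1-z}=e_{1-z}$.
- If it is $z$-heavy and lies in $\mathcal A_0$, take $a_z=0$ and $a_{1-z}=e_{1-z}$.

Assign it the score $a_1/(a_1+a_0)$, and multiply all masses by $1-\eta$.

Next assign signed outcomes. A unit in arm $z$ with $R_z\in I_k$ receives a uniform draw from the sample values with $\xi_i\in I_k$. Denote their mean by $\bar Y_k$, setting $\bar Y_k=\bar y_k$ if $\tilde\rho_k=0$. A unit in arm $z$ with $R_z>t_{xz}$ receives $\hat y_{xz}(R_z)$. Here $\hat y_{xz}$ is the nonincreasing map from the uniform law on $(t_{xz},1)$ to the empirical law of the sample values with $\xi_i>t_{xz}$. If there are no such values, then $\eta=1$, and we set $\hat y_{xz}=y_{xz}$.

Since $\tilde\rho_k\le\rho_k$ and $1-\eta\le\rho'_{xz}$, no observation is used beyond its empirical mass. Make all unused mass idle. The result is calibrated and has observed law $(\pi,\hat F)$. Regular types keep their scores, so the exceptional fractions are at most $\delta+\eta$. The value is $(1-\eta)\hat V$, where
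$$\hat V=\mathbb E_\omega[H(a_1,a_0)\{\hat y_{X1}(R_1)+\hat y_{X0}(R_0)-\tau\}].$$
In this formula $\hat y_{xz}=\bar Y_k$ on $I_k$, and the integrand is zero on $\mathcal A_0$.

Let $\hat M$ be the empirical $L^p$ norm of $Y$. By (A4),
$$V_\tau(Q)-G_\tau(\pi,\hat F)\le|V^*-\hat V|+C\eta(1+\hat M).$$
Since $\mathbb E\hat M^2\le C$, the last term has mean at most $Cn^{-1/2}\le Cr_n$. It remains to bound $\mathbb E|V^*-\hat V|$.

**Step 4: compare the values.** We turn $\hat V$ into $V^*$ by four changes. By (A6), $H(a_1,a_0)\le Ch(e_\star)$ throughout.

*(a) Replace $\hat y_{xz}$ by $y_{xz}$ on $(t_{xz},1)$.* For these ranks, $h(e_\star)\le w_*e_z$. By (A7), the change is at most $C\sum_{x,z}\int_{t_{xz}}^1|\hat y_{xz}-y_{xz}|$.

Each integral is at most the $W_1$ distance between a law with bounded $p$th moment and its empirical law from $N$ draws. If $\Phi$ is the distribution function of that law, then for $N\ge1$,
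$$\mathbb E(W_1\mid N)\le N^{-1/2}\int\sqrt{\Phi(1-\Phi)}\le CN^{-1/2},$$
because $p>2$. The integral is zero if $N=0$. The count $N$ is binomial with at least $\kappa n/2$ trials and success probability at least $1/2$. The expected change is therefore at most $Cn^{-1/2}$.

*(b) Replace $\bar Y_k$ by $\bar y_k$.* The change is $\sum_kD_k(\bar Y_k-\bar y_k)$, where $D_k=\mathbb E_\omega\{H(a_1,a_0)1_{\mathcal A_k}\}\le Cm_k\bar w_k$. The coefficient $D_k$ depends only on the counts, and it vanishes unless $I_k$ contains at least $n_{xz}m_k/2$ sample points.

Given the counts, the summands are independent and centered. The second moment of the sum is thus at most
$$\frac Cn\sum_k\int_{I_k}\bar w_k^2\,y_{xz}^2\le Cr_n^2,$$
by Hölder's inequality, Jensen's inequality and (A8).

*(c) Replace $H(a_1,a_0)$ by $h(e_\star)$ on each $\mathcal A_k$, $k\ge1$.* By (A6), there is a function $b(\omega)$, bounded by $C$ and not depending on the sample, such that
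$$\big|H(a_1,a_0)-h(e_\star)\{1+b(\omega)(\rho_k-1)\}\big|\le Ch(e_\star)(\rho_k-1)^2.$$
This also holds when $|\rho_k-1|>1/2$, because then $H(a_1,a_0)=0$.

The linear part of the change is $\sum_k\sigma_k(\rho_k-1)$, with nonrandom coefficients $|\sigma_k|\le Cs_k$. Within a cell, it is a centered average of the independent variables $\sum_k\sigma_k1\{\xi_i\in I_k\}/m_k$. Its variance is at most $C\sum_ks_k^2/(nm_k)\le Cr_n^2$, by (A9).

The remainder has expected absolute value at most
$$C\sum_k\frac{s_k}{nm_k}\le C\Big(\sum_k\frac{s_k^2}{nm_k}\Big)^{1/2}\Big(\sum_k\frac1{nm_k}\Big)^{1/2}\le Cr_n,$$
by (A9) and the first bound of Lemma A4.

*(d) Replace $\bar y_k$ by $y_{xz}$ on $I_k$, and restore $\mathcal A_0$.* The first change is at most
$$\sum_k\Big|\int_{I_k}(w_{xz}-\bar w_k)(y_{xz}-\bar y_k)\Big|\le Cr_n,$$
by the second bound of Lemma A4.

On the $z$-heavy part of $\mathcal A_0$, we have $R_z\le8/n$ and $e_z\le e_{1-z}$. There, $y_{X1}(R_1)+y_{X0}(R_0)-\tau$ has bounded $p$th moment under the type law weighted by $e_z$. Hölder's inequality and the last bound in (A8) show that $\mathcal A_0$ contributes at most $Cr_n$ in absolute value.

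Together, (a)–(d) give $\mathbb E|V^*-\hat V|\le Cr_n$. ∎

**Proof of Theorem 3.** By Chebyshev's inequality, the event that some $\hat\pi_{xz}<\kappa/2$ has probability at most $C/n$. It contributes at most $C/n$ to the risk.

Off this event, condition on all $(X_i,Z_i)$. Put $\tau=\bar\tau(\hat\pi,F)$ and $\hat G=G_\tau(\hat\pi,\hat F)$, so that $G_\tau(\hat\pi,F)=0$. Applying Lemma A5 along a maximizing sequence gives $\mathbb E(-\hat G)_+\le Cr_n$.

Next take independent copies $\hat F^{(1)},\hat F^{(2)},\dots$ of $\hat F$. Their running average converges to $F$ in $W_p$ almost surely, in each cell. By Lemma A3(i),
$$\frac1m\sum_{j=1}^mG_\tau(\hat\pi,\hat F^{(j)})\le G_\tau\Big(\hat\pi,\frac1m\sum_{j=1}^m\hat F^{(j)}\Big)\to0.$$
Since $\hat G$ is integrable by (A3), the strong law gives $\mathbb E\hat G\le0$. Hence
$$\mathbb E|\hat G|=\mathbb E\hat G+2\,\mathbb E(-\hat G)_+\le Cr_n.$$
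By (A2) and Lemma A3(ii),
$$|\hat\tau_n-\bar\tau(P)|\le|\hat G|/d+C\|\hat\pi-\pi\|_1.$$
The last term has unconditional mean at most $Cn^{-1/2}$, which proves the risk bound. Honesty follows from Markov's inequality. ∎

**Proof of Corollary 2.** The minimax excess is of order $r_n$. As $n\to\infty$, $r_n$ decreases to $\limsup_{\bar e\to0}h(e)\bar e^{-1/p}$, while $\sqrt n\,r_n$ increases to $\sup_eh(e)\bar e^{-1/2-1/p}$. For $h_\gamma$, consider $\bar e\le1/n$ and $\bar e>1/n$ separately. ∎

## A5. Proofs of Theorem 4 and Corollary 3

For $h_\gamma$ with $0<\gamma<1$,
$$H(a,b)=H(b,a)\ge\tfrac12a^\gamma b^{1-\gamma}\qquad(0<a\le b).\tag{A10}$$

In parts (i) and (ii), put $\tau=\bar\tau(P_0)$, $\varepsilon=\beta/n$ and $y=\mu\varepsilon^{-1/p}$. Here $\mu>0$ is any constant with $\mu^p\le M^p-\mathbb E_{P_0}|Y|^p$, and other constants may depend on it.

Let $P_n$ be obtained from $P_0$ by changing to $y$ the outcomes of the treated portion $\varepsilon F_{x1}$ in one stratum $x$. For large $n$, we have $P_n\in\mathcal P$ and $\mathrm{TV}(P_n^n,P_0^n)\le\beta$. By (A2) and (A5), it suffices to bound $G_\tau(P_n)$ from below.

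**Proof of Theorem 4(i).** Let $\theta=c_0\varepsilon^{1-1/(p\gamma)}$, with $0<c_0\le\delta$. Take an admissible completion of $P_0$ with value at least $-\theta$, and release $\theta P_0$. The value is now at least $-C\theta$.

For large $n$, $\varepsilon\le\kappa\theta$. In stratum 1, change the outcomes of the released portion $\varepsilon F_{11}$ to $y$, and pair it with the released portion $\kappa\theta F_{10}$. By (A10), for large $n$,
$$G_\tau(P_n)\ge c\,\theta^{1-\gamma}\varepsilon^{\gamma-1/p}-C\theta=\theta(c\,c_0^{-\gamma}-C).$$
Here $c$ and $C$ do not depend on $c_0$, so the right side is at least $\theta$ for small $c_0$. ∎

**Proof of Theorem 4(ii).** Let $b_1$ bound the treated outcomes from above. Take an admissible completion of $P_0$ with value at least $-\varepsilon$. In it, $Y(1)\le b_1$ almost surely on $\{e_\star>0\}$.

For $b>b_1-\tau$, idle the event $\{Y(0)>b\}$. Let $m$ be the mass of its regular part. Regular scores are bounded away from zero and one, so $m\le CP_0(Z=0,Y>b)$, and idling increases the value by at least $c(b+\tau-b_1)m$. The exceptional fractions are now at most $\delta+m/\kappa$.

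Release $(\varepsilon/\kappa)P_0$, at a cost of at most $C(m+\varepsilon)$. Fix $b$, independently of $n$ and of the completion, so large that the gain covers $Cm$ and that $t\le1/2$ in Lemma A2(iii) for large $n$. The resulting law is admissible and has value at least $-C\varepsilon$. In it, half of the restriction of $P_0$ to $\{Z=0,Y>b\}$ is idle.

This idle portion has positive mass in some stratum $x$, and its mass and mean there do not depend on $n$. Change the outcomes of the released portion $\varepsilon F_{x1}$ to $y$, and pair the two. By (A10),
$$G_\tau(P_n)\ge c\,\varepsilon^{\gamma-1/p}-C\varepsilon.$$
The first term dominates, because $\gamma-1/p<1$. ∎

**Proof of Theorem 4(iii).** For $P\in\mathcal P$, now put $\varepsilon=P(Y\notin\{0,1\})$ and $\Delta=\mathrm{TV}(P,P_0)\ge\varepsilon$. We first prove that
$$\bar\tau(P)\le\bar\tau(P_0)+C\{\Delta+\varepsilon^{1-1/(p\gamma)}\}.\tag{A11}$$
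Since $\bar\tau$ is bounded on $\mathcal P$, we may assume that $\gamma>1/p$ and that $\Delta$ is small.

Let $P'$ be obtained from $P$ by replacing nonbinary outcomes by zero. On binary laws with fixed $\pi$, the function $G_\tau$ is finite and concave in the $2K$ success probabilities. It is therefore Lipschitz near every point of $(0,1)^{2K}$. Together with Lemma A3(ii) and (A2), this gives $|\bar\tau(P')-\bar\tau(P_0)|\le C\Delta$. In particular, $\tau:=\bar\tau(P')\le\bar\tau(P_0)/2<0$.

Take any admissible completion $Q$ of $P$. Let $\mathcal A$ be the event that $0<e_\star<1$ and some potential outcome is nonbinary, and put $m=\Pr(\mathcal A)$. Using $h_\gamma(e_\star)\le e_z^\gamma$ and Hölder's inequality twice,
$$\begin{aligned}\mathbb E\{h_\gamma(e_\star)|Y(1)-Y(0)-\tau|1_{\mathcal A}\}&\le C\sum_z\mathbb E[e_z^\gamma\{1+|Y(z)|\}1\{Y(z)\notin\{0,1\}\}1_{\mathcal A}]\\&\le Cm^{1-\gamma}\big(\mathbb E_P[(1+|Y|)^{1/\gamma}1\{Y\notin\{0,1\}\}]\big)^\gamma\\&\le Cm^{1-\gamma}\varepsilon^{\gamma-1/p}.\end{aligned}$$

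Idle $\mathcal A$, whose regular part has mass at most $C\varepsilon$. All nonbinary observed outcomes now belong to idle units. Replace them by zero, so that the observed law becomes $P'$. For a small constant $c_0$, release $c_0mP'$, at a cost of at most $C(\varepsilon+c_0m)$ and with $t\le1/2$.

Some cell now has idle mass at least $m/(4K)$. If it is a control cell, pair this mass with released treated units from the same stratum that have $Y=1$. If it is a treated cell, use released controls with $Y=0$. In either case, released mass $c\,c_0m$ is available, and $y_1-y_0-\tau\ge|\tau|$. By (A10), the gain is at least $c\,c_0^\gamma m$.

Since $\gamma<1$, we can fix $c_0$ so that this gain exceeds $Cc_0m$ by $c'm$, with $c'>0$. Thus
$$0=G_\tau(P')\ge V_\tau(Q)-Cm^{1-\gamma}\varepsilon^{\gamma-1/p}-C\varepsilon+c'm.$$
Young's inequality gives $V_\tau(Q)\le C\varepsilon^{1-1/(p\gamma)}$. Taking the supremum over $Q$ and using (A2) proves (A11).

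Now define the confidence bound. If every $Y_i$ is binary, set
$$B_n=\bar\tau(P_0)+C'\{\mathrm{TV}(\hat P,P_0)+n^{-1/2}+n^{-1+1/(p\gamma)}\}.$$
Otherwise, set $B_n=\sup_{\mathcal P}\bar\tau$.

If $\varepsilon>\log(1/\alpha)/n$, the first case has probability at most $\alpha$, so coverage holds. If not, merge all nonbinary observations into one category and apply Chebyshev's inequality to the $4K+1$ resulting frequencies. With probability at least $1-\alpha$, we have $\Delta\le\mathrm{TV}(\hat P,P_0)+Cn^{-1/2}$. Then (A11) gives coverage for large $C'$. At $P_0$, all outcomes are binary and $\mathbb E\,\mathrm{TV}(\hat P,P_0)\le Cn^{-1/2}$, which gives the stated excess. ∎

**Proof of Corollary 3.** We first show that $\bar\tau(P)$ is attained. A maximizing sequence of admissible calibrated laws is tight, so it has a weakly convergent subsequence. The limit is calibrated, because $\mathbb E\{(Z-e_\star)f(X,e_\star)\}=0$ passes to the limit for continuous $f$. It is admissible, because the set of regular scores is closed.

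The function $w(2Z-1)Y$ is continuous where $e_Z>0$, which has probability one in the limit. By $w\le T^{1-\gamma}$ and (A1), it is bounded in $L^s$, where $1/s=1-\gamma+1/p<1$. It is thus uniformly integrable, and the limit attains $\bar\tau(P)$. A sequence $B_n$ as in the corollary would therefore cover $\bar\tau(P)$ asymptotically.

We finish with a category argument in the spirit of Le Cam and Schwartz (1960). Fix $\pi$, and fix control laws that are unbounded above and contribute at most $M^p/2$ to $\mathbb E|Y|^p$. The corresponding laws in $\mathcal P$ form a complete metric space under
$$\sum_x\int(1+|y|^p)\,d|F_{x1}-F'_{x1}|.$$
By Lemma A3(i) and (A2), $\bar\tau$ is continuous on this space.

Let $\mathcal S_m$ be the set of laws for which, for all $n\ge m$,
$$\Pr_P\{B_n\ge\bar\tau(P)\}\ge3\beta/2,\qquad\Pr_P\{B_n\le\bar\tau(P)+mn^{-a}\}\ge1-\beta/4.$$
Both probabilities are upper semicontinuous in $P$, so $\mathcal S_m$ is closed. The assumed properties of $B_n$ imply that these sets cover the space. By Baire's theorem, some $\mathcal S_m$ contains an open ball.

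Laws with bounded treated outcomes and $\mathbb E|Y|^p<M^p$ are dense, so the ball contains such a law $P_0$. The laws $P_n$ from the proof of Theorem 4(ii) lie within distance $C(n^{-1}+\mu^p)$ of $P_0$, with $C$ free of $\mu$. For small $\mu$ and large $n$, they lie in the ball.

The first inequality at $P_n$, together with $\mathrm{TV}(P_n^n,P_0^n)\le\beta$, gives
$$\Pr_{P_0}\{B_n\ge\bar\tau(P_0)+cn^{-(\gamma-1/p)}\}\ge\beta/2.$$
Since $a>\gamma-1/p$, this contradicts the second inequality at $P_0$ for large $n$. ∎
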